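\documentclass{llncs}
\usepackage{amsmath}

\newcommand{\E}{{\rm E}}
\newcommand{\Vm}{V_{max}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\uc}{\underline{c}}

\begin{document}
\title{A short proof of a corrected bound on sample size for policy evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Likelihood ratios let an agent evaluate a whole class of policies from one
set of histories. Peshkin and Mukherjee stated that the number of histories
needed for uniform accuracy $\epsilon$ grows linearly in $1/\epsilon$. In
that generality the statement is false, so we prove a corrected one. Their
sample size suffices above an explicit threshold on $\epsilon$, which is
exponentially small in the horizon for any fixed floor in $(0,1/2)$ on the
action probabilities. Below the threshold the growth is quadratic, and no
estimator does better. The proof of the upper bound adds a small bonus to the
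return and applies Markov's inequality. It quotes no concentration or uniform
convergence theorem.
\end{abstract}

\section{Introduction}
\label{intro}

An agent that learns by reinforcement has many policies to compare and few
trials in which to do it. It can save trials by following one policy and
reweighting the observed returns to evaluate the others. One then wants to
know how many trials make all of these estimates accurate at once.

Kearns et al.~\cite{KMN} answered this question in terms of the VC dimension
of the policy class. Peshkin and Mukherjee~\cite{PM} studied the likelihood
ratio estimator and measured the class by its metric entropy. Their main
theorem gives a sample size linear in $1/\epsilon$. Its argument applies
Bernstein's inequality to one policy and then refers to Pollard's
symmetrization proof~\cite{Pollard} for the passage to a class. A later bound
of Peshkin and Shelton~\cite{PS}, for the normalized estimator, is quadratic
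in $1/\epsilon$.

The upper bound closest to ours is that of Cortes et al.~\cite{CMM}. For a
fixed weight function and finitely many hypotheses, they obtain from
Bernstein's inequality one term governed by the largest weight and another
governed by the second moment. Our bound has the same two terms. Bibaut et
al.~\cite{Bibaut} treat infinite classes, and adaptively collected data, by
bracketing and chaining. Lower bounds in terms of the second moment were
proved by Li et al.~\cite{LMS} and Wang et al.~\cite{WAD}.

In this work we show that the theorem of~\cite{PM} cannot hold as stated,
find the accuracies at which its sample size is valid, and give a short proof
of a bound that covers the other accuracies too. The ideas are classical: the
bracketing argument of Blum and DeHardt (see~\cite[Sect.~2.4]{VW}) and the
exponential moment estimate behind Bernstein's inequality. The saving comes
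from the choice of bracket. With a bonus added to its return, one policy
dominates all of its neighbors on every history. A single tail estimate then
controls both the sampling error and the error of discretization.

Section~\ref{claim} recalls the original statement and explains what has to
change. Sections~\ref{notation} and~\ref{sampling} set up the model and the
estimator. Section~\ref{upper} proves the bound. Section~\ref{lower}, which
that proof does not use, shows that the changes are necessary.

\section{Policy Evaluation as Uniform Estimation}
\label{claim}

Suppose that there are two actions, that trials last $T$ steps, that returns
are bounded by $\Vm$, and that each policy in the class gives each action
probability at least $\uc$. Theorem~2 of~\cite{PM} asserts that
\begin{equation}
\label{eq_PM}
N = O\left(\frac{\Vm}{\epsilon}\,2^T(1-\uc)^T
\bigl(\log(1/\delta)+\K\bigr)\right)
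\end{equation}
trials with uniformly random actions make the error less than $\epsilon$
throughout a class of metric entropy $\K$, with probability $1-\delta$.

For one policy and $T=1$, this would determine the bias of a coin to within
$\epsilon$ from $O(1/\epsilon)$ tosses, which is impossible. The slip occurs
in Lemma~2 of~\cite{PM} and is carried into the theorem. The exponent in
Bernstein's inequality calls for the variance of one summand, but the
variance of the average, which is $N$ times smaller, is substituted.

A second issue is the radius at which $\K$ is measured. The statement
in~\cite{PM} leaves it open, and the proof uses $\epsilon/8$. For the metric
on policies defined in that paper, we show that the right order is
$\epsilon/(T\Vm)$.

\section{Background and Notation}
\label{notation}

\paragraph{History}
The environment is a partially observable Markov decision process
({\sc pomdp}) with discrete states and observations and with actions $+1$ and
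$-1$. A history $h$ lists the observations $o(t)$, actions $a(t)$ and rewards
$r(t)$ of one trial of length $T$. We write $h_{<t}$ for everything the agent
has seen before it chooses $a(t)$.

\paragraph{Policy}
A policy $\pi$ specifies probabilities $\pi(a|h_{<t})$. For policies in the
class $\Pi$ these are all at least $\uc$, where $0\le\uc\le1/2$.

\paragraph{Value}
Each history has a return $R(h)$ with $|R(h)|\le\Vm$. The value of $\pi$ is
$V(\pi)=\sum_h R(h)\Pr(h|\pi)$. Since $|V(\pi)|\le\Vm$, we consider
accuracies $\epsilon\le\Vm$.

\section{Sampling}
\label{sampling}

\paragraph{Indirect sampling}
The histories $h_1,\ldots,h_N$ are drawn independently under the policy
$\pi'$ that takes each action with probability $1/2$. We write $\E$ for
expectation under $\pi'$ and $\hat\E f=\frac1N\sum_i f(h_i)$ for the sample
average. The likelihood ratio and the estimator of~\cite{PM} are
\begin{equation}
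\label{eq_IS}
w_\pi(h)=\prod_{t=1}^T 2\pi(a(t)|h_{<t}),\qquad
\hat V(\pi)=\hat\E[Rw_\pi].
\end{equation}

\paragraph{Size of the likelihood ratio}
Put $\beta=1-2\uc$ and
\[
\eta=(1+\beta)^T=2^T(1-\uc)^T,\qquad \nu=(1+\beta^2)^T,
\]
so that $1\le\nu\le\eta$.

\begin{lemma}
\label{moments}
Every $\pi\in\Pi$ satisfies $\E[Rw_\pi]=V(\pi)$, $\E w_\pi=1$,
$0\le w_\pi\le\eta$ and $\E w_\pi^2\le\nu$.
\end{lemma}
\begin{proof}
The probability of a history is the product of its action probabilities and a
factor that does not depend on the policy. Hence
$\Pr(h|\pi)=w_\pi(h)\Pr(h|\pi')$, which gives the two equalities. Given
$h_{<t}$, the $t$th factor in~(\ref{eq_IS}) equals $1+b$ or $1-b$ with equal
probability, for some $0\le b\le\beta$. So it is at most $1+\beta$, and its
conditional mean square is at most $1+\beta^2$. Apply these bounds for
$t=T,\ldots,1$ in turn. \qed
\end{proof}

\section{Algorithm and Bounds}
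\label{algorithm}

The procedure is that of~\cite{PM}: store $N$ histories generated by $\pi'$,
and answer a query about $\pi$ with the estimate~(\ref{eq_IS}). The cover and
the bonus below appear only in the analysis.

\subsection{Sample Complexity}
\label{upper}

We use the distance between log-probabilities from~\cite[Sect.~5.2]{PM},
taken over all pasts on which a policy may depend.

\begin{definition}
The distance $D(\pi,\sigma)$ is the least $r$ such that
\[
e^{-r}\sigma(a|h_{<t})\le\pi(a|h_{<t})\le e^{r}\sigma(a|h_{<t})
\]
for all $a$ and $h_{<t}$, and is infinite if there is no such $r$. An
$r$-cover is a subset of $\Pi$ that has a member within distance $r$ of each
policy in $\Pi$. The metric entropy $\K(r)$ is the natural logarithm of the
size of a smallest $r$-cover.
\end{definition}

\begin{theorem}
\label{main}
Let $0<\epsilon\le\Vm$, $0<\delta<1$ and
$\K=\K\bigl(\epsilon/(8T\Vm)\bigr)$. If
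\begin{equation}
\label{eq_N}
N\ge\max\left\{8\eta\,\frac{\Vm}{\epsilon},\;
32\nu\left(\frac{\Vm}{\epsilon}\right)^2\right\}
\bigl(\K+\log(2/\delta)\bigr),
\end{equation}
then with probability at least $1-\delta$ we have
$|\hat V(\pi)-V(\pi)|<\epsilon$ for all $\pi\in\Pi$.
\end{theorem}

\begin{proof}
Rescale so that $\Vm=1$, and fix an $\epsilon/(8T)$-cover of size $e^{\K}$.
For each $\sigma$ in the cover and each sign $s=\pm1$, add a bonus to the
return and set
\[
F=(sR+\epsilon/4)\,w_\sigma .
\]
Given $\pi\in\Pi$, take $\sigma$ within distance $\epsilon/(8T)$ of it.
Multiplying over the $T$ steps gives
$|w_\pi-w_\sigma|\le(e^{\epsilon/8}-1)w_\sigma\le(\epsilon/4)w_\sigma$. Thus,
on every history,
\begin{equation}
\label{eq_bracket}
F-(\epsilon/2)\,w_\sigma\;\le\;sRw_\pi\;\le\;F .
\end{equation}
Average the right inequality over the sample and take the expectation of the
left one. This yields
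\[
s\bigl(\hat V(\pi)-V(\pi)\bigr)\le\hat\E F-\E F+\epsilon/2 .
\]
So it suffices that $\hat\E F<\E F+\epsilon/2$ for each of the $2e^{\K}$
functions $F$.

Since $|F|\le\frac54w_\sigma$, we have $|F|\le2\eta$ and $\E F^2\le2\nu$. Put
$\lambda=\min\{\frac{1}{2\eta},\frac{\epsilon}{8\nu}\}$. The inequality
$e^x\le1+x+x^2$, valid for $|x|\le1$, gives
\[
\E e^{\lambda F}\le1+\lambda\E F+2\lambda^2\nu
\le e^{\lambda(\E F+\epsilon/4)} .
\]
By independence, Markov's inequality for $e^{\lambda N\hat\E F}$,
and~(\ref{eq_N}),
\[
\Pr\bigl(\hat\E F\ge\E F+\epsilon/2\bigr)\le e^{-N\lambda\epsilon/4}
\le\frac{\delta}{2e^{\K}} .
\]
Sum over the functions $F$. \qed
\end{proof}

To compare this with~(\ref{eq_PM}), define the threshold
\[
\epsilon_*=\frac{\nu}{\eta}\,\Vm
=\left(\frac{1+\beta^2}{1+\beta}\right)^{T}\Vm .
\]
If $\epsilon\ge\epsilon_*$ then $\nu\Vm/\epsilon\le\eta$, and
Theorem~\ref{main} gives the sample size of Peshkin and Mukherjee with an
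explicit constant.

\begin{corollary}
\label{linear}
For $\epsilon_*\le\epsilon\le\Vm$, the conclusion of Theorem~\ref{main} holds
whenever
\[
N\ge32\,\frac{\Vm}{\epsilon}\,2^T(1-\uc)^T\bigl(\K+\log(2/\delta)\bigr).
\]
\end{corollary}

For fixed $0<\uc<1/2$ the threshold decays exponentially in $T$. For example,
$\uc=1/4$ gives $\epsilon_*=(5/6)^T\Vm$. At the endpoints $\uc=0$ and
$\uc=1/2$ we have $\epsilon_*=\Vm$, and the bound is quadratic throughout. At
every accuracy the maximum in~(\ref{eq_N}) is at most
$32\eta(\Vm/\epsilon)^2$, whereas the alternative bound that~\cite{PM}
attributes to McDiarmid's inequality has the factor
$\eta^2(\Vm/\epsilon)^2$.

\begin{remark}
The usual covering argument applies Bernstein's inequality at each $\sigma$
and then bounds $|\hat V(\pi)-\hat V(\sigma)|$ separately. That bound
involves the random quantity $\hat\E w_\sigma$. One must either prove a
second deviation bound for it, or replace it by $\eta$ and shrink the radius
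by that exponential factor. The bonus removes this step, because it makes
$\hat\E w_\sigma$ part of $\hat\E F$. Symmetrization is not needed either,
since~(\ref{eq_bracket}) holds on every history.
\end{remark}

\begin{remark}
One could instead read the covering number in~\cite{PM} as referring to the
distance $\sup_h|R(h)w_\pi(h)-R(h)w_\sigma(h)|$. Theorem~\ref{main} then
holds with the original radius $\epsilon/8$. After rescaling, take
$F=sRw_\sigma+\epsilon/4$. Then $F-\epsilon/2\le sRw_\pi\le F$, and
$|F|\le w_\sigma+1/4$ again gives $|F|\le2\eta$ and $\E F^2\le2\nu$. The rest
of the proof is unchanged.
\end{remark}

\subsection{Necessity of the Corrections}
\label{lower}

In this subsection $\Vm=1$, and all examples have the following form. An
index $x$ is drawn uniformly from $\{1,\ldots,d\}$ and is the observation at
every step. The only reward is a sign $R=\pm1$, paid at the last step, whose
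mean given $x$ and the actions is a prescribed function $m$ with $|m|\le1$.
This is a finite {\sc pomdp}: its hidden state holds $x$, the actions so far,
and one sign for each action sequence, drawn at the start.

For $u\in\{\pm1\}^d$, let $\pi_u$ take action $u_x$ with probability $1-\uc$
at every step. According to the sign of $u_x$, its likelihood ratio is one of
\[
w_\pm=\prod_{t=1}^T\bigl(1\pm\beta a(t)\bigr),\qquad\mbox{where}\quad
\E w_\pm^2=\nu,\quad \E[w_+w_-]=(1-\beta^2)^T .
\]
Following Li et al.~\cite{LMS}, we perturb the mean reward in proportion to
the likelihood ratio. The testing arguments are standard; see
Tsybakov~\cite[Chap.~2]{Tsybakov}.

\begin{theorem}
\label{th_lower}
Let $0<\delta\le1/2$. Suppose that some estimator, computed from $N$
histories of $\pi'$, has error less than $\epsilon$ on all of $\Pi$ with
probability at least $1-\delta$ in each of these environments.
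\begin{enumerate}
\item[(a)] If $\Pi$ contains $\pi_{(1,\ldots,1)}$ and
$\epsilon\le\epsilon_*/2$, then
$N\ge\frac{\nu}{2\epsilon^2}\log\frac{1}{4\delta}$.
\item[(b)] If $\Pi$ consists of the $2^d$ policies $\pi_u$, and $\nu\ge2$ and
$\epsilon\le\epsilon_*/8$, then
$N\ge\frac{\nu}{64\epsilon^2}\bigl(\frac d8-\log4\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $m=\epsilon w_+/\nu$, so that $|m|\le1/2$ and
$\E m^2=\epsilon^2/\nu$. Let $P$ and $Q$ be the laws of the sample in the
environments $m$ and $-m$. The policy has value $\epsilon$ in the first and
$-\epsilon$ in the second. The sign of its estimate therefore identifies the
environment with error probability at most $\delta$, and so
$\sum\min(P,Q)\le2\delta$. By the Cauchy--Schwarz inequality,
\[
4\delta\ge\sum\min(P,Q)\sum\max(P,Q)\ge\Bigl(\sum\sqrt{PQ}\Bigr)^2
=\Bigl(\E\sqrt{1-m^2}\Bigr)^{2N}.
\]
Since $\sqrt{1-m^2}\ge e^{-m^2}$ for $|m|\le1/2$, Jensen's inequality shows
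that the right side is at least $e^{-2N\epsilon^2/\nu}$.

(b) Put $\Delta=\nu-(1-\beta^2)^T\ge\nu/2$. For $v\in\{\pm1\}^d$ let
$m_v=4\epsilon v_x(w_+-w_-)/\Delta$. Then $|m_v|\le8\epsilon\eta/\nu\le1$ and
$\E m_v^2=32\epsilon^2/\Delta\le64\epsilon^2/\nu$. In this environment
$V(\pi_u)=4\epsilon\,(u\cdot v)/d$. Let $P_v$ be the law of the sample, and
let $P_0$ be its law when $m=0$.

Let $\hat u$ maximize the estimated value of $\pi_u$, and let $A_v$ be the
event $\hat u\cdot v>d/2$. If all errors are less than $\epsilon$, then
$V(\pi_{\hat u})>V(\pi_v)-2\epsilon=2\epsilon$. Hence $P_v(A_v)\ge1/2$. By
Hoeffding's inequality~\cite{Hoeffding}, a sum of $d$ independent fair signs
exceeds $d/2$ with probability at most $e^{-d/8}$. Averaging over $v$, we
find a $v$ with $P_0(A_v)\le e^{-d/8}$. The density of $P_v$ with respect to
$P_0$ is $\prod_i(1+R(h_i)m_v(h_i))$, and its mean square under $P_0$ is
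$(1+\E m_v^2)^N$. The Cauchy--Schwarz inequality now gives
\[
\frac14\le P_v(A_v)^2\le P_0(A_v)\,(1+\E m_v^2)^N
\le\exp\left(-\frac d8+\frac{64N\epsilon^2}{\nu}\right).
\]
Take logarithms. \qed
\end{proof}

A class with one policy has $\K=0$ for every metric and radius. Since
$\nu/\epsilon^2=(\epsilon_*/\epsilon)(\eta/\epsilon)$, part~(a) with
$\delta=1/8$ shows that~(\ref{eq_PM}) is too small by a factor of order
$\epsilon_*/\epsilon$. So~(\ref{eq_PM}) fails as $\epsilon\to0$, for every
$T$ and $\uc$, and the threshold in Corollary~\ref{linear} is sharp up to a
constant. In the setting of part~(b) we have $\K\le d\log2$. For
$\delta\le1/8$ the two parts together then match~(\ref{eq_N}) up to an
absolute constant.

It remains to justify the radius. It cannot be enlarged by a factor of $16$,
however many histories are collected.

\begin{proposition}
Let $0<\epsilon\le1/2$ and $\uc=1/4$. For all $T$ and $N$ there are an
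environment and a class with $\K(2\epsilon/T)=0$ such that, with probability
greater than $1/2$, some $\pi\in\Pi$ has $\hat V(\pi)-V(\pi)\ge\epsilon$.
\end{proposition}
\begin{proof}
Put $\alpha=\epsilon/T$, and let $\Pi$ consist of all policies whose action
probabilities lie in $[\frac{1-\alpha}2,\frac{1+\alpha}2]$. Each is within
distance $-\log(1-\alpha)\le2\alpha$ of $\pi'\in\Pi$. Take $m=1$, so that all
values equal $1$, and take $d=N^2$. With probability greater than $1/2$ the
sampled indices $x$ are distinct. In that case some $\pi\in\Pi$ gives
probability $\frac{1+\alpha}2$ to every action of every sampled history, and
$\hat V(\pi)=(1+\alpha)^T\ge1+\epsilon$. \qed
\end{proof}

In particular, for the metric $D$ and $T\ge16$, the entropy at radius
$\epsilon/8$ does not control the error of the estimator~(\ref{eq_IS}).

\section{Discussion and Future Work}
\label{future}

We have not proved~(\ref{eq_PM}) for all $\epsilon$, because it is false for
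small $\epsilon$. Theorem~\ref{main} recovers it on the range where it can
hold, up to a constant in the threshold, and gives the correct order below
that range.

The proof uses the sampling policy only through Lemma~\ref{moments}. It
therefore applies to any finite action set and any sampling policy such that
$\Pr(h|\pi)\le\eta\Pr(h|\pi')$ for all $h$ and all $\pi\in\Pi$. One may always
take $\nu=\eta$, since $\E w_\pi^2\le\eta\,\E w_\pi$. A likelihood ratio
polynomial in $T$, as sought in~\cite[Sect.~5.2]{PM}, thus still removes the
exponential factor, with $(\Vm/\epsilon)^2$ in place of $\Vm/\epsilon$.

Our lower bounds concern uniform sampling and accuracies below $\epsilon_*$.
We have not determined the best sample size above the threshold, where the
histories of largest weight may be too rare to matter.

\end{document}
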